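\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lam}{\Lambda}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Equioscillation of minimax normal-scale mixtures:\\
A short proof for every number of terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monahan and Stefanski approximate the logistic distribution function uniformly by
a mixture of \(K\) centred normal distribution functions, and conjecture that the
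error of the best mixture has exactly \(2K\) alternating extrema of equal
magnitude on the positive half-line. Li proved this at interior minimisers, and
derived interiority for \(K \le 11\) from high-precision numerical certificates.
We give a short proof for every \(K\) that uses no computation. We maximise, over
all mixing distributions, the amplitude with which the error alternates at \(2K\)
points. A separating hyperplane and Rolle's theorem show that the maximiser has
exactly \(K\) atoms and that its error equioscillates. It is the unique best
approximation, even among \(K\)-term mixtures with real weights of unit sum. The
minimax error therefore decreases strictly with \(K\), which disproves Li's
conjecture of a plateau at \(K = 12, 13\).
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let \(\Lam(x) = 1/(1 + e^{-x})\), and let \(\Phi\) and \(\phi\) be the standard
normal distribution function and density. A theorem of Andrews and
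Mallows~\cite{AM} and Stefanski~\cite{Stefanski} states that
\begin{equation} \label{eq:rep}
    \Lam(x) = \int_{(0,\infty)} \Phi(sx)\, d\mu(s), \qquad x \in \R,
\end{equation}
for a probability measure \(\mu\) with a density, namely the law of \(1/(2V)\)
when \(V\) has the Kolmogorov distribution. Replacing \(\mu\) by \(K\) atoms gives
the family \(\F_K\) of mixtures
\begin{equation} \label{eq:family}
    f(x) = \sum_{i=1}^K w_i\, \Phi(s_i x), \qquad
    w_i > 0, \quad \sum_{i=1}^K w_i = 1, \quad 0 < s_1 < \dots < s_K < \infty,
\end{equation}
with minimax error
\(\Delta_K^\star = \inf_{f \in \F_K} \sup_{x \in \R} |\Lam(x) - f(x)|\). The mean of
\(f\) under the normal law \(N(\eta, v)\) is
\(\sum_i w_i \Phi\bigl(s_i \eta / \sqrt{1 + s_i^2 v}\bigr)\), so a best mixture
evaluates the logistic-normal integral to within \(\Delta_K^\star\) at all
\((\eta, v)\).

Monahan and Stefanski~\cite{MS} computed best mixtures for \(K \le 8\), and
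conjectured that the optimal error equioscillates at exactly \(2K\) points of
\((0, \infty)\). Li~\cite{Li} proved that this holds whenever the minimum is
attained in the open family \(\F_K\), and that the minimiser is then unique. That
proof establishes the Haar property of the tangent space of \(\F_K\) and perturbs
a minimiser along a tangent direction. The remaining difficulty is that a
minimising sequence may lose a weight, merge two scales, or send a scale to \(0\)
or \(\infty\). Li excludes these degenerations for \(K \le 11\) by an induction
that relies on values of \(\Delta_K^\star\) verified in 100-digit arithmetic, and
conjectures that \(\Delta_{11}^\star = \Delta_{12}^\star = \Delta_{13}^\star\).

The closest classical theory concerns exponential sums. Kammler~\cite{Kammler}
proved existence and positivity of the best approximation to a completely
monotone function, and Braess~\cite[Chapter~VI]{Braess} gives a systematic
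account. Darrow~\cite[Theorem~6.3]{Darrow} recently proved a weighted version on
a compact interval. That proof also minimises first, and then combines a tangent
perturbation with the insertion of a new atom. These theorems do not cover
\eqref{eq:family}, where the weights are constrained and only the derivative of
the mixture is an exponential sum in \(x^2\).

We do not minimise over \(\F_K\) at all. We allow an arbitrary mixing
distribution, and make its error alternate at \(2K\) points as strongly as
possible. For fixed points this is a convex problem, and the number of atoms is
an output of it. Our contributions are the following.
\begin{enumerate}
    \item We prove attainment in \(\F_K\), equioscillation at exactly \(2K\)
        points, and uniqueness, for every \(K \ge 1\) (Theorem~\ref{thm:main}).
        This contains Corollary~2.3, Proposition~2.4, and Corollary~2.5
        of~\cite{Li}. The proof needs no tangent space, perturbation estimate,
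        induction on \(K\), or numerical input. One chain of inequalities,
        \eqref{eq:chain} below, rules out all the degenerations together.
    \item We deduce that \(\Delta_{K+1}^\star < \Delta_K^\star\) for every \(K\),
        so the conjectured plateau does not occur
        (Corollary~\ref{cor:strict}).
\end{enumerate}

The ingredients have classical sources. Maximising a levelled error over sets of
reference points is the idea behind the de la Vall\'ee Poussin bound and the
Remez exchange~\cite{Cheney}. Locating the atoms of an extremal measure at the
contact points of a supporting function, and testing a measure against a function
with double zeros, are devices of the Chebyshev--Markov--Krein moment
theory~\cite{KS, KN}. Lemma~\ref{lem:crit} is the extremum bound
of~\cite[Theorem~E.1]{Li} with a different proof, and Lemma~\ref{lem:compare}
extends~\cite[Proposition~F.2]{Li} to a larger class of competitors. Our own step
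is to maximise over the measure and the reference points jointly. Apart from
\eqref{eq:rep} and calculus, we use only the separation of disjoint convex sets
in \(\R^n\) and the weak compactness of the probability measures on a compact
interval.

\section{The minimax normal-scale mixture}
\label{sec:mixture}

This section states and proves the theorem. Section~\ref{sec:zeros} collects the
zero counts, Section~\ref{sec:fixed} solves the convex problem at fixed points,
and Section~\ref{sec:proof} lets the points move.

Let \(\G_K\) be the set of functions \(g(x) = \sum_{i=1}^K a_i \Phi(t_i x)\) with
real weights \(a_i\) of unit sum and arbitrary scales \(t_i \in [0, \infty]\). Here
\(\Phi(\pm\infty)\) denotes the limits \(1\) and \(0\), and \(\infty \cdot 0 = 0\).
Thus \(\G_K\) contains \(\F_K\), all its degenerate limits, and the signed
mixtures. For \(g \in \G_K\) the error \(\Lam - g\) is odd, so we work on
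\((0, \infty)\) and write \(\|h\| = \sup_{x > 0} |h(x)|\).

\begin{theorem}[Attainment, equioscillation, and uniqueness] \label{thm:main}
    For every \(K \ge 1\) there is a mixture \(f^\star \in \F_K\) with the following
    properties.
    \begin{enumerate}
        \item[(a)] \(\|\Lam - f^\star\| = \Delta_K^\star\), and
            \(\|\Lam - g\| > \Delta_K^\star\) for every other \(g \in \G_K\).
        \item[(b)] The error \(e^\star = \Lam - f^\star\) has exactly \(2K\) critical
            points \(z_1 < \dots < z_{2K}\) in \((0, \infty)\), and
            \(e^\star(z_j) = (-1)^{j-1} \Delta_K^\star\). Hence \(e^\star\) attains
            \(\pm\Delta_K^\star\) at exactly \(4K\) points of \(\R\), with alternating
            signs.
        \item[(c)] If the error of \(f \in \F_K\) takes the values
            \(\pm\|\Lam - f\|\) alternately at \(2K\) points of \((0, \infty)\), then
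            \(f = f^\star\).
    \end{enumerate}
\end{theorem}

\subsection{Zero counts}
\label{sec:zeros}

All the counts come from the classical bound for exponential sums.

\begin{lemma}[Zeros of Gaussian sums] \label{lem:zeros}
    Let \(y_1, \dots, y_n > 0\) be distinct and let \(b_1, \dots, b_n\) be real and
    not all zero. Then \(t \mapsto \sum_j b_j \phi(t y_j)\) has at most \(n - 1\)
    zeros in \((0, \infty)\), counted with multiplicity.
\end{lemma}

\begin{proof}
    In the variable \(u = t^2\) this is a combination of at most \(n\) distinct real
    exponentials with nonzero coefficients. A single exponential has no zeros.
    Dividing by one of the exponentials and differentiating removes one term, and
    by Rolle's theorem it loses at most one zero. The bound follows by induction.
\end{proof}

\begin{lemma}[Critical points of the error] \label{lem:crit}
    Let \(k \ge 0\), let \(s_1, \dots, s_k \in (0, \infty)\) be distinct, and let the
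    \(w_i\) be real. Then \(e(x) = \Lam(x) - \sum_{i=1}^k w_i \Phi(s_i x)\) has at
    most \(2k\) critical points in \((0, \infty)\).
\end{lemma}

\begin{proof}
    Suppose that \(e'\) vanishes at distinct \(y_1, \dots, y_{2k+1} > 0\). Choose
    \(b_j\), not all zero, so that \(Q(s) = \sum_j b_j \phi(s y_j)\) satisfies the
    \(2k\) linear conditions \(Q(s_i) = Q'(s_i) = 0\). By Lemma~\ref{lem:zeros} these
    zeros are exactly double and there are no others, so \(Q\) has one strict sign
    on \((0, \infty) \setminus \{s_1, \dots, s_k\}\). The bound
    \(s\phi(sx) \le \phi(1)/x\) allows us to differentiate \eqref{eq:rep} under the
    integral, and we obtain the contradiction
    \[
        0 = \sum_j b_j\, e'(y_j)
          = \int s\, Q(s)\, d\mu(s) - \sum_i w_i s_i\, Q(s_i)
          = \int s\, Q(s)\, d\mu(s) \ne 0. \qedhere
    \]
\end{proof}

\begin{lemma}[Alternation excludes competitors] \label{lem:compare}
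    Let \(f \in \F_K\), \(\epsilon = \pm 1\), and \(0 < x_1 < \dots < x_{2K}\), and
    suppose that \(\epsilon (-1)^{j-1} (\Lam - f)(x_j) \ge \delta\) for all \(j\). Then
    \(\|\Lam - g\| > \delta\) for every \(g \in \G_K\) other than \(f\).
\end{lemma}

\begin{proof}
    Suppose that \(g \ne f\) and \(\|\Lam - g\| \le \delta\). Then
    \(h = \epsilon(g - f)\) satisfies
    \begin{equation} \label{eq:weak}
        (-1)^{j-1} h(x_j) \ge 0
    \end{equation}
    for \(1 \le j \le 2K\). In particular the nonzero function \(h\) is not constant
    on \((0, \infty)\). Let \(r\) be the number of the two values \(0, \infty\) that
    occur as scales of \(g\). These scales contribute constants on \((0, \infty)\),
    so \(h'\) is a nonzero sum of at most \(2K - r\) Gaussians, and it has at most
    \(2K - r - 1\) zeros by Lemma~\ref{lem:zeros}.

    If \(\infty\) is not a scale of \(g\), then \(h(0+) = 0\), and we adjoin
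    \(x_0 = 0\). If \(0\) is not a scale of \(g\), then \(h(\infty) = 0\), and we adjoin
    \(x_{2K+1} = \infty\). Now \eqref{eq:weak} holds at \(2K + 2 - r\) points. On each
    of the \(2K + 1 - r\) intervals between them, \(h\) is not constant and
    \((-1)^j \bigl(h(x_{j+1}) - h(x_j)\bigr) \ge 0\), so \((-1)^j h' > 0\) somewhere
    in \((x_j, x_{j+1})\). Thus \(h'\) has at least \(2K - r\) zeros, a contradiction.
\end{proof}

\subsection{The largest alternation at fixed points}
\label{sec:fixed}

Let \(\Prob\) be the set of probability measures on the compact interval
\([0, \infty]\). For \(\nu \in \Prob\) and \(x > 0\) put
\[
    f_\nu(x) = \int \Phi(sx)\, d\nu(s), \qquad e_\nu(x) = \Lam(x) - f_\nu(x).
\]
Since \(\tfrac12 \le f_\nu \le 1\), we have
\begin{equation} \label{eq:envelope}
    \Lam(x) - 1 \le e_\nu(x) \le \Lam(x) - \tfrac12 .
\end{equation}
So, uniformly in \(\nu\), a positive error is small near \(0\) and a negative error
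is small near \(\infty\). We therefore ask for alternations that start positive and
end negative. A \emph{reference} is a tuple \(X = (x_1, \dots, x_{2K})\) with
\(0 < x_1 < \dots < x_{2K} < \infty\), and the \emph{amplitude} of \(\nu\) on \(X\) is
\[
    A(\nu, X) = \min_{1 \le j \le 2K} (-1)^{j-1} e_\nu(x_j).
\]
It is weakly continuous in \(\nu\), so it attains its maximum on \(\Prob\).

\begin{lemma}[The maximiser has \(K\) atoms] \label{lem:key}
    Let \(X\) be a reference, and let \(\nu\) maximise \(A(\cdot, X)\) over \(\Prob\),
    with value \(\delta\). Then \(\delta > 0\), \(f_\nu \in \F_K\), and
    \(e_\nu(x_j) = (-1)^{j-1} \delta\) for every \(j\). Moreover \(e_\nu\) has exactly
    \(2K\) critical points in \((0, \infty)\), and they form a reference \(Z\) with
    \(A(\nu, Z) \ge \delta\).
\end{lemma}

\begin{proof}
    The vectors \(\bigl((-1)^{j-1} e_\rho(x_j)\bigr)_j\), \(\rho \in \Prob\), form a
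    convex set that misses the open orthant \((\delta, \infty)^{2K}\). A linear
    functional separating the two sets is bounded below on the orthant, so its
    coefficients are nonnegative. Normalising them gives \(c_j \ge 0\) with
    \(\sum_j c_j = 1\) such that, for all \(\rho \in \Prob\),
    \begin{equation} \label{eq:separate}
        \int P\, d\rho = \sum_j c_j (-1)^{j-1} e_\rho(x_j) \le \delta,
        \quad \text{where} \quad
        P(s) = \sum_j c_j (-1)^{j-1} \bigl(\Lam(x_j) - \Phi(s x_j)\bigr).
    \end{equation}
    The function \(P\) is continuous on \([0, \infty]\), and taking point masses
    shows that \(P \le \delta\). For \(\rho = \nu\) each \((-1)^{j-1} e_\nu(x_j)\) is at
    least \(\delta\), so equality holds in \eqref{eq:separate}. Hence \(\nu\) is
    carried by the set \(M = \{P = \delta\}\), and \(e_\nu(x_j) = (-1)^{j-1}\delta\)
    whenever \(c_j > 0\).

    Let \(n\) be the number of positive \(c_j\). By Lemma~\ref{lem:zeros}, \(P'\) has
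    at most \(n - 1\) zeros in \((0, \infty)\). It vanishes at every point of
    \(M \cap (0, \infty)\), since these are maxima, and by Rolle's theorem it
    vanishes strictly between any two points of \(M\). So \(M\) is finite. If \(\nu\)
    has \(k\) atoms in \((0, \infty)\) and \(r\) atoms in \(\{0, \infty\}\), the same
    count gives \(k + (k + r - 1) \le n - 1\), that is, \(2k + r \le n\). Also
    \(e_\mu = 0\) by \eqref{eq:rep}, and \(\mu\) is not carried by the finite set
    \(M\), so \(0 = \int P\, d\mu < \delta\).

    The values \(e_\nu(x_j)\) therefore alternate strictly in sign. Let
    \(I_j \subset (0, \infty)\) be the largest open interval containing \(x_j\) on
    which \(e_\nu\) does not vanish. These intervals are disjoint, and \(e_\nu\) tends
    to zero at both ends of each. Indeed, only \(I_1\), where \(e_\nu > 0\), can reach
    \(0\), and only \(I_{2K}\), where \(e_\nu < 0\), can reach \(\infty\), and in these
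    two cases \eqref{eq:envelope} applies. So \(|e_\nu|\) attains its maximum on
    \(I_j\) at a critical point \(z_j\), and \((-1)^{j-1} e_\nu(z_j) \ge \delta\).

    Atoms at \(0\) and \(\infty\) add only a constant to \(e_\nu\), so
    Lemma~\ref{lem:crit} allows at most \(2k\) critical points. Altogether
    \begin{equation} \label{eq:chain}
        2K \le \#\{\text{critical points of } e_\nu\} \le 2k \le 2k + r \le n \le 2K,
    \end{equation}
    and equality holds throughout. Thus \(k = K\) and \(r = 0\), which says that
    \(f_\nu \in \F_K\). Every \(c_j\) is positive, so
    \(e_\nu(x_j) = (-1)^{j-1}\delta\) for all \(j\). Finally, the \(z_j\) are the only
    critical points.
\end{proof}

\subsection{Proof of the theorem}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Let \(\delta^\star\) be the supremum of \(A(\nu, X)\) over all \(\nu \in \Prob\) and
    all references \(X\). It is finite by \eqref{eq:envelope} and positive by
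    Lemma~\ref{lem:key}. If \(A(\nu, X) \ge \delta^\star/2\), then
    \eqref{eq:envelope} gives
    \[
        \Lam(x_1) - \tfrac12 \ge \delta^\star/2, \qquad
        1 - \Lam(x_{2K}) \ge \delta^\star/2,
    \]
    which confines \(X\) to a fixed compact interval \(J \subset (0, \infty)\). A
    maximising sequence thus has a subsequence along which the points converge and
    the measures converge weakly. Since \(\Phi(sx)\) is uniformly continuous on
    \([0, \infty] \times J\), the limit \((\nu, X)\) has amplitude \(\delta^\star\).
    Consecutive points of \(X\) are distinct, because \(e_\nu\) has opposite signs at
    them, so \(X\) is a reference.

    By Lemma~\ref{lem:key}, \(f^\star = f_\nu\) lies in \(\F_K\), and the critical
    points of \(e_\nu\) form a reference \(Z\) with \(A(\nu, Z) \ge \delta^\star\). Then
    \(\nu\) also maximises \(A(\cdot, Z)\), with value \(\delta^\star\), and the same
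    lemma applied to \(Z\) gives
    \[
        e_\nu(z_j) = (-1)^{j-1} \delta^\star, \qquad j = 1, \dots, 2K.
    \]
    The error of \(f^\star\) vanishes at \(0\) and \(\infty\), so its norm is attained,
    and only at critical points. Hence \(\|\Lam - f^\star\| = \delta^\star\). By
    Lemma~\ref{lem:compare} every other \(g \in \G_K\) has a larger error, so
    \(\delta^\star = \Delta_K^\star\). This proves (a) and (b), the count on \(\R\)
    following by oddness. If \(f\) is as in (c) and \(f \ne f^\star\), then
    Lemma~\ref{lem:compare} gives \(\|\Lam - f^\star\| > \|\Lam - f\|\), contrary
    to (a).
\end{proof}

By Lemma~\ref{lem:zeros} the functions \(\phi(sx)\), \(s > 0\), are linearly
independent, so the weights and scales of \(f^\star\) are unique as well.

\begin{remark}[Other targets]
    The proof uses only that \(\mu\) is a probability measure on \((0, \infty)\) that
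    is not carried by a finite set. Theorem~\ref{thm:main} therefore holds with
    \(\Lam\) replaced by \(\int \Phi(sx)\, d\mu(s)\) for any such \(\mu\). Examples are
    the Laplace and Student distribution functions.
\end{remark}

\section{Consequences beyond \texorpdfstring{\(K = 11\)}{K = 11}}
\label{sec:beyond}

The numerical searches in~\cite{Li} found no mixture equioscillating at \(2K\)
points for any \(K > 11\), and no improvement on \(\Delta_{11}^\star\) at
\(K = 12, 13\). Theorem~\ref{thm:main} shows that the equioscillating mixtures
exist, and it gives the improvement too.

\begin{corollary}[Strict decrease] \label{cor:strict}
    For every \(K \ge 1\) we have \(\Delta_{K+1}^\star < \Delta_K^\star\). In particular
    \(\Delta_{13}^\star < \Delta_{12}^\star < \Delta_{11}^\star\), and Conjecture~4.1
    of~\cite{Li} is false.
\end{corollary}

\begin{proof}
    The best \(K\)-term mixture belongs to \(\G_{K+1}\). It differs from the best
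    \((K+1)\)-term mixture, since their errors have different numbers of critical
    points. Apply Theorem~\ref{thm:main}(a) with \(K + 1\) terms.
\end{proof}

Part (a) also shows that negative weights bring no gain. Any error bound achieved
by a signed \(K\)-term mixture of unit sum, such as the one reported in~\cite{Li}
for \(K = 22\), is achieved by a mixture with \(K\) positive weights.

\section{Conclusions}
\label{sec:conc}

The Monahan--Stefanski conjecture holds for every \(K\). The proof identifies the
minimax error with a maximum,
\[
    \Delta_K^\star = \max_{0 < x_1 < \dots < x_{2K}}\ \max_{\nu \in \Prob}\
    \min_{1 \le j \le 2K}\ (-1)^{j-1}
    \Bigl( \Lam(x_j) - \int \Phi(s x_j)\, d\nu(s) \Bigr),
\]
in which the inner maximisation is a linear programme over measures. We have not
computed any new constants, and we do not address the tangent-Wronskian
conjecture of~\cite{Li}, which the argument does not need.

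\appendix

\section{The Haar property as a by-product}
\label{sec:haar}

The proof above does not use the Haar property of the tangent
space~\cite[Theorem~2.2]{Li}. For completeness we note that it too follows from
Lemma~\ref{lem:zeros}.

\begin{proposition}[Haar property]
    Let \(s_1, \dots, s_K > 0\) be distinct, and let
    \(h(x) = \sum_i \bigl(a_i \Phi(s_i x) + b_i\, x\, \phi(s_i x)\bigr)\), where
    \(\sum_i a_i = 0\) and the \(a_i, b_i\) are not all zero. Then \(h\) has at most
    \(2K - 2\) distinct zeros in \((0, \infty)\).
\end{proposition}

\begin{proof}
    We have \(h(0) = h(\infty) = 0\). If \(h\) had \(2K - 1\) positive zeros, Rolle's
    theorem would give distinct zeros \(y_1, \dots, y_{2K} > 0\) of
    \[
        h'(y) = \sum_i \bigl( (a_i s_i + b_i)\, \phi(s_i y)
            + b_i s_i\, y\, \phi'(s_i y) \bigr).
    \]
    These coefficients are not all zero, so the square matrix whose \(j\)th row
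    lists the numbers \(\phi(s_i y_j)\) and \(y_j \phi'(s_i y_j)\) is singular. A
    linear dependence among its rows is a nontrivial sum
    \(\sum_{j=1}^{2K} \beta_j \phi(s y_j)\) that vanishes to second order at each of
    \(s = s_1, \dots, s_K\). This contradicts Lemma~\ref{lem:zeros}.
\end{proof}

\begin{thebibliography}{10}

\bibitem{AM}
D.~F. Andrews and C.~L. Mallows.
Scale mixtures of normal distributions.
\emph{J. Roy. Statist. Soc. Ser. B}, 36:99--102, 1974.

\bibitem{Stefanski}
L.~A. Stefanski.
A normal scale mixture representation of the logistic distribution.
\emph{Statist. Probab. Lett.}, 11:69--70, 1991.

\bibitem{MS}
J.~F. Monahan and L.~A. Stefanski.
Normal scale mixture approximations to \(F^*(z)\) and computation of the
logistic-normal integral.
In N.~Balakrishnan, editor, \emph{Handbook of the Logistic Distribution}.
Marcel Dekker, New York, 1992.

\bibitem{Li}
R.~Li.
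Certified minimax normal-scale mixtures for the logistic-normal integral.
arXiv:2611.32270, 2026.

\bibitem{Kammler}
D.~W. Kammler.
Chebyshev approximation of completely monotonic functions by sums of exponentials.
\emph{SIAM J. Numer. Anal.}, 13:761--774, 1976.

\bibitem{Braess}
D.~Braess.
\emph{Nonlinear Approximation Theory}.
Springer, Berlin, 1986.

\bibitem{Darrow}
D.~Darrow.
Sharp Gaussian approximation on the line.
arXiv:2612.31705, 2026.

\bibitem{Cheney}
E.~W. Cheney.
\emph{Introduction to Approximation Theory}.
Chelsea, New York, second edition, 1982.

\bibitem{KS}
S.~Karlin and W.~J. Studden.
\emph{Tchebycheff Systems: With Applications in Analysis and Statistics}.
Interscience, New York, 1966.

\bibitem{KN}
M.~G. Kre\u{\i}n and A.~A. Nudel'man.
\emph{The Markov Moment Problem and Extremal Problems}.
Translations of Mathematical Monographs 50, American Mathematical Society,
Providence, 1977.

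\end{thebibliography}

\end{document}
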